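# Nonnegative Unbiased Off-Policy Estimation of the Variance (and Higher Moments) of Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

The unbiased off-policy variance estimator of Chandak, Shankar, and Thomas (2021) can be negative. We ask what it costs to rule this out without introducing bias. For the variance, the minimax cost is at most a constant factor, and a closed-form estimator attains this. For every higher even central moment, the cost can be exponential in the horizon. We determine it, up to constants depending only on the order of the moment, for every sample size, horizon, discount factor, and bound on the importance ratios. The answer rests on an on-policy threshold, which we also determine: the $r$th central moment, for even $r$, has a nonnegative unbiased estimator exactly when there are at least $2r-2$ samples, except that five suffice for $r=4$.

## Introduction

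In *reinforcement learning* (RL), the risk of an evaluation policy $\pi$ must often be judged from trajectories logged by a behavior policy $\beta$. Chandak, Shankar, and Thomas (2021) estimate the variance of returns from such data without bias. Their estimator combines double sampling with *coupled-decision importance sampling* (CDIS), which weights each product of two rewards only by the importance ratios that precede it.

Unlike the sample variance, this estimator can be negative. Its authors observe that clipping it may introduce bias, and they regard negative values as a normal feature of *importance sampling* (IS). This suggests a question: *Can an unbiased off-policy estimator respect the sign of its target and keep the benefit of per-decision weighting?*

The answer depends sharply on the target. Let $\gamma<1$ be the discount factor and let $C$ bound the per-step importance ratios. The table gives the exact condition under which some unbiased estimator has worst-case variance bounded uniformly in the horizon.

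| Target | Any values allowed | Nonnegative values only |
|---|---|---|
| Variance | $C<\gamma^{-2}$ | $C<\gamma^{-2}$ |
| Fourth central moment | $C<\gamma^{-2}$ | $C\le\gamma^{-8/5}$ |
| $r$th central moment, even $r\ge6$ | $C<\gamma^{-2}$ | $C\le\gamma^{-r/(r-1)}$ |
| Covariance matrix of two returns | $C<\gamma^{-2}$ | $C=1$ (positive semidefinite values) |

**Advantages:** The proposed variance estimator (a) is nonnegative and unbiased, (b) needs no model or tuning, and (c) is minimax optimal, up to a constant, among all unbiased estimators. Further, (d) our lower bounds are not restricted to IS methods.

**Limitations:** (a) The estimators need the behavior probabilities and the range of the rewards. We show that the second requirement cannot be dropped. (b) The lower bounds concern exactly unbiased estimators, in the worst case over state spaces of any size. (c) For higher moments, the construction has no closed form and its constants are not optimized. (d) We report no experiments.

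## Background and Problem Statement

We consider finite *Markov decision processes* (MDPs) with timesteps $1,\dots,T$ and discount factor $\gamma\in(0,1]$. Rewards take finitely many values in a known interval, rescaled to $[0,1]$. The normalized return of a trajectory $H$ is
$$G=\sum_{t=1}^T w_tR_t,\qquad w_t=\frac{\gamma^{t-1}}{\sum_{s=1}^T\gamma^{s-1}}.$$
Let $L_t=\sum_{s\le t}w_sR_s$ and $\Delta_t=\sum_{s>t}w_s$. After $t$ steps, the return is known to lie in
$$I_t=[L_t,\,L_t+\Delta_t],\qquad [0,1]=I_0\supseteq I_1\supseteq\dots\supseteq I_T=\{G\}.$$
Write $\mu_r=\mathbb E_\pi[(G-\mathbb E_\pi G)^r]$ and $\sigma^2=\mu_2$. Throughout, $r\ge2$ is even.

**Assumption 1.** The data are $n$ independent trajectories from $\beta$, and $\pi(a|s)\le C\beta(a|s)$ for all $s,a$, where $C\ge1$.

Let $\rho_t$ be the product of the first $t$ ratios $\pi(A_s|S_s)/\beta(A_s|S_s)$, with $\rho_0=1$ and $\rho_{T+1}=0$. For $t\le T$ and any function $Z$ of the first $t$ steps,
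$$\mathbb E_\beta[\rho_tZ]=\mathbb E_\pi[Z].\tag{1}$$

An *instance* is an MDP with two policies satisfying Assumption 1. An estimator is any function of the data, the policies, and $(T,\gamma,C)$. Randomization does not help, since averaging it out preserves the mean and the sign and cannot increase the variance. An estimator is *unbiased* if it is unbiased in every instance.

**Problem.** Determine
$$V_r=\inf_{\hat\mu\text{ unbiased for }\mu_r}\ \sup_{\text{instances}}\mathbb V_\beta[\hat\mu],$$
and determine $V_r^+$, the same infimum over nonnegative unbiased estimators.

The answers involve
$$\Lambda=\sum_{t=1}^TC^t(\Delta_{t-1}^2-\Delta_t^2).$$
Since $(1-\gamma)\gamma^{t-1}\le w_t\le\Delta_{t-1}\le\gamma^{t-1}$, for fixed $\gamma<1$ the quantity $\Lambda$ is of order $\sum_{t=1}^T(\gamma^2C)^t$. Proofs appear in the appendix.

## Naïve Methods

An obvious candidate weights the pairwise form of the sample variance:
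$$\frac1{n(n-1)}\sum_{i<j}\rho_{i,T}\,\rho_{j,T}\,(G_i-G_j)^2.$$
It is nonnegative and unbiased for arbitrary real rewards. However, it uses two full-trajectory ratios, so discounting does not control its variance. Every estimator that ignores the range of the rewards has this defect.

**Property 1.** *Suppose that an estimator of $\sigma^2$ is nonnegative and remains unbiased when rewards may be arbitrary real numbers. Then, in some instance with rewards in $[0,1]$ and $\sigma^2=1/4$, it is nonzero with probability at most $n^2/(4C^{2T})$. Its variance there is at least $C^{2T}/(4n^2)-1/16$, whatever the value of $\gamma$.*

A better estimator must therefore use the fact that the remaining rewards can move the return only by a limited amount.

## Nonnegative Off-Policy Variance Estimation

We stop the importance ratio as soon as an event becomes certain. For an open interval $B$, let $\tau_B$ be the first $t$ with $I_t\subseteq B$. Define $W(B)=\rho_{\tau_B}$ if $G\in B$, and $W(B)=0$ otherwise. Then
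$$W(B)=\sum_{t=0}^T(\rho_t-\rho_{t+1})\mathbf 1\{I_t\subseteq B\}\ge0,\qquad \mathbb E_\beta[W(B)]=\Pr\nolimits_\pi(G\in B).\tag{2}$$
The last equality follows by applying (1) to each event $\{\tau_B=t\}$.

Hoeffding's (1940) identity expresses the variance without a subtraction:
$$\sigma^2=2\iint_{a<b}\Pr\nolimits_\pi(G<a)\Pr\nolimits_\pi(G>b)\,da\,db.$$
We estimate the two probabilities by (2) on different trajectories. Integrating gives
$$\tilde\sigma_n^2=\frac1{n(n-1)}\sum_{i<j}\sum_{s,t=0}^T(\rho_{i,s}-\rho_{i,s+1})(\rho_{j,t}-\rho_{j,t+1})\operatorname{dist}(I_{i,s},I_{j,t})^2.\tag{3}$$
Individual terms of (3) can be negative, but their sum cannot.

**Theorem 1.** *Under Assumption 1, for $n\ge2$, the estimator $\tilde\sigma_n^2$ is nonnegative and unbiased, and*
$$\mathbb V_\beta[\tilde\sigma_n^2]\le\frac{8\sigma^2\Lambda}{n}+\frac{2\Lambda^2}{n(n-1)}.$$

**Remark 1.** If $\sigma^2=0$, then $\tilde\sigma_n^2=0$ almost surely. This covers the example of Chandak, Shankar, and Thomas (2021, Appendix C), in which their estimator equals $-2$ with probability $1/4$. In general, Markov's inequality makes $\delta\tilde\sigma_n^2$ a lower confidence bound for $\sigma^2$ at level $1-\delta$.

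**Remark 2.** Sorting the interval endpoints and keeping running sums evaluates (3) in $O(nT\log(nT))$ time.

## The Price of Nonnegativity

Whether this extends to higher moments turns on an on-policy question: *How many samples are needed before a nonnegative unbiased estimator of $\mu_r$ exists?* Define
$$k_4=5,\qquad k_r=2r-2\quad(r\ne4).$$

**Theorem 2.** *There is a nonnegative function of $n$ independent samples that is unbiased for $\mu_r$ under every finitely supported distribution on $[0,1]$ if and only if $n\ge k_r$.*

In particular, no nonnegative unbiased off-policy estimator exists when $n<k_r$.

The threshold still matters when $n$ is large. Suppose that all the randomness in the return is revealed at step $t$, and only to trajectories that have followed $\pi$ that far. In the worst case, a nonnegative estimator must then earn a fixed share of its mean on the event that $k_r$ trajectories reach that step. Our main theorem shows that this is the only additional cost.

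**Theorem 3.** *For all $T\ge1$, $\gamma\in(0,1]$, $C\ge1$, and $n\ge k_r$,*
$$V_r\asymp\frac\Lambda n+\Big(\frac\Lambda n\Big)^r,\qquad V_r^+\asymp\frac\Lambda n+\Big(\frac\Lambda n\Big)^r+\max_{1\le t\le T}\Delta_{t-1}^{2r}\Big(\frac{C^t}{n}\Big)^{k_r},$$
*where the implied constants depend only on $r$.*

Keeping only the terms of $\Lambda$ from $t$ onward gives
$$C^t\Delta_{t-1}^2\le\Lambda.\tag{4}$$
Hence $V_2^+\asymp V_2$, and (3) attains this order.

For fixed $\gamma<1$, the last term in Theorem 3 is of order $n^{-k_r}\max_{t\le T}(\gamma^{2r}C^{k_r})^t$. This gives the first three rows of the table, for every $n\ge k_r$. When $r\ge4$, the range $\gamma^{-2r/k_r}<C<\gamma^{-2}$ is nonempty. In that range a signed estimator has variance $O(1/n)$ at all horizons, whereas a nonnegative one needs exponentially many trajectories to keep its variance bounded.

### Two Objectives

With rewards in $[0,1]^2$, each entry of the covariance matrix of the two returns is a linear combination of the variances of the returns and of their average. Theorem 1 therefore estimates each entry without bias. Requiring the estimate to be a valid covariance matrix removes the benefit of discounting.

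**Theorem 4.** *Let $\hat\Sigma$ be an unbiased, positive semidefinite estimator of this matrix. In some instance where all four entries equal $1/4$, we have $\Pr(\hat\Sigma\neq0)\le n^2/(4C^{2T})$. Each entry of $\hat\Sigma$ then has variance at least $C^{2T}/(4n^2)-1/16$.*

## Related Work

The closest work is that of Chandak, Shankar, and Thomas (2021), which builds on per-decision IS (Precup, Sutton, and Singh 2000). Chandak et al. (2021) and Huang et al. (2022) later estimated the whole return distribution and obtained risk measures by plugging in. Those estimates of nonlinear functionals are generally biased. To our knowledge, no earlier off-policy variance estimator is nonnegative, unbiased, and of horizon-free variance, and $V_r^+$ has not been studied.

Weighted squared differences are classical in survey sampling (Yates and Grundy 1953; Liu and Thompson 1983). So is the observation behind Property 1, that a nonnegative unbiased estimator must vanish on data compatible with a zero target (Vijayan 1975). Stopped likelihood ratios are standard in simulation (Glynn and Iglehart 1989). Jacob and Thiery (2015) study when nonnegative unbiased estimators of functions of a mean exist, and they note that debiasing a monotone sequence preserves its sign. Our Lemma 1 is a multi-trajectory analogue of the second-moment formula of Rhee and Glynn (2015). Our lower bound on $V_r$ uses the method of Bhattacharyya (1946).

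Unbiased on-policy estimators of central moments are well known (Halmos 1946; Heffernan 1997), and Hoeffding (1984) studied range-preserving unbiased estimators for multinomial data. The inequality behind $k_4\le5$ is Problem 1 of the 1971 International Mathematical Olympiad, studied further by Lax and Lax (1978). We know of no earlier determination of $k_r$ for $r\ge6$. The localization in Appendix D follows the usual pattern of a Whitney partition of unity.

## Conclusion

Negative off-policy variance estimates can be eliminated without bias and at a constant-factor minimax cost, provided that the reward range is known. Among even central moments, the variance is the only one with this property. For the others, we have determined the minimax cost and the exact point at which it becomes exponential in the horizon.

## Broader Impact

**For practitioners:** Having both properties is useful when estimates are reported individually and also averaged across datasets. If only mean squared error matters, clipping a signed estimator is reasonable, and our lower bounds do not apply to it.

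**Open directions:** We do not know the best constant in $V_2^+\asymp V_2$, or how the thresholds change when the number of states is bounded.

# Supplementary Material

## A: Proofs for the Naïve Methods and for Two Objectives

All our lower bounds use *stop/go instances*. The policy $\pi$ always chooses "go", and $\beta$ chooses it with probability $1/C$. "Stop" leads to an absorbing state, and all rewards from that step onward are zero. States may store the history, so any finitely valued reward process can be realized under $\pi$. A variable generated by "go" at step $t$ is logged with probability $C^{-t}$, independently of its value. Instances that we compare share their state space and policies.

**Proof of Property 1.** Let the initial state display a fair bit $z$, and let every "go" pay $z$. Then $G=z$ under $\pi$.

Consider a dataset of positive probability in which, for some $z$, no trajectory with that bit chooses "go" all $T$ times. Change the last reward of that branch so that the two branches have equal returns. The dataset keeps its probability, and now $\sigma^2=0$. The estimator must therefore vanish on it.

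A nonzero estimate thus requires a complete trajectory from each branch. By a union bound, this has probability at most $n^2(C^{-T}/2)^2$. Cauchy–Schwarz gives the variance bound. ∎

**Proof of Theorem 4.** Use the same instance with rewards $(z,z)$. The covariance matrix is $vv^\top/4$ with $v=(1,1)$. For $u\perp v$, the nonnegative variable $u^\top\hat\Sigma u$ has mean zero, so $\hat\Sigma u=0$ almost surely.

If a dataset has no complete trajectory from one branch, flip the second coordinate of that branch's last reward. The dataset keeps its probability, and $v$ becomes $(1,1-w_T)$. On this dataset $\hat\Sigma$ annihilates two independent vectors, so it is zero. Conclude as above. ∎

## B: Proofs for the Proposed Variance Estimator

A *box* is a product $B=B_1\times\dots\times B_k$ of open intervals, possibly empty or unbounded. A *box representation* of $h:\mathbb R^k\to[0,\infty)$ is a measurable family of boxes, carrying a $\sigma$-finite measure $\nu$, such that $h(x)=\nu\{B\ni x\}$ for all $x$. For $\delta\in(0,\infty]^k$, put
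$$N(x,\delta)=\nu\{B\ni x:\ \operatorname{dist}(x_i,\mathbb R\setminus B_i)\le\delta_i\text{ for all }i\}.$$
The distance to the empty set is $\infty$, and $\delta_i=\infty$ imposes no constraint.

Let $\ell(x)=\max_ix_i-\min_ix_i$. The representation is *$(K,r)$-regular* if $h$ vanishes on the diagonal $\{\ell=0\}$ and, off the diagonal,
$$N(x,\delta)\le K\,\ell(x)^r\prod_{i=1}^k\min\{1,\delta_i/\ell(x)\}.\tag{5}$$

For a function $\hat h$ of $k$ trajectories, let $\zeta_j$ be the largest second moment of its conditional expectation given $j$ of them. Let $U$ be the average of $\hat h$ over ordered $k$-tuples of distinct trajectories. Hoeffding's (1948) variance formula, applied to the symmetrization of $\hat h$, gives
$$\mathbb V_\beta[U]\le\sum_{j=1}^k\frac{\binom kj\binom{n-k}{k-j}}{\binom nk}\zeta_j\le\sum_{j=1}^k\binom kj\Big(\frac kn\Big)^j\zeta_j.\tag{6}$$

Finally, let $M(v)=C^t$ for $v\in(\Delta_t,\Delta_{t-1}]$, and let $\Lambda(\ell)=\int_0^\ell2vM(v)\,dv$. Thus $\Lambda(1)=\Lambda$.

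**Lemma 1.** *Given a $(K,r)$-regular representation of $h$, define*
$$\hat h(H_1,\dots,H_k)=\int\prod_{i=1}^kW_i(B_i)\,d\nu,$$
*where $W_i$ is computed from $H_i$. Then $\hat h\ge0$, $\mathbb E_\beta\hat h=\mathbb E_\pi h(G_1,\dots,G_k)$, and*
$$\zeta_j\le K^2\,\mathbb E_\pi\big[\ell^{2r-2j}\Lambda(\ell)^j\big].$$
*Here $\ell=\ell(G_1,\dots,G_k)$, and the integrand is read as zero when $\ell=0$.*

**Proof.** The first two claims follow from (2) and Tonelli's theorem.

Put $c_0=1$ and $c_u=C^u-C^{u-1}$ for $u\ge1$. For open intervals $J,J'$, bound the earlier ratio in $W(J)W(J')$ by Assumption 1, and apply (1) to the later one. This gives
$$\mathbb E_\beta[W(J)W(J')]\le\mathbb E_\pi\big[C^{\min(\tau_J,\tau_{J'})}\mathbf 1\{G\in J\cap J'\}\big]=\sum_{u=0}^Tc_u\Pr\nolimits_\pi(G\in J\cap J',\ \tau_J\ge u,\ \tau_{J'}\ge u).\tag{7}$$
Set $\Delta_{-1}=\infty$. If $G\in J$ and $\tau_J\ge u$, then $\operatorname{dist}(G,\mathbb R\setminus J)\le\Delta_{u-1}$. Indeed, for $u\ge1$ the interval $I_{u-1}$ contains both $G$ and a point outside $J$.

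After relabeling, condition on $H_1,\dots,H_j$. By (2), this replaces each $W_i(B_i)$ with $i>j$ by $\mathbf 1\{G_i\in B_i\}$, averaged over independent on-policy returns $G_i$. Use Jensen's inequality to take that average outside the square. Write the square as a double integral against $\nu\otimes\nu$, and apply (7) in each of the first $j$ coordinates. The second moment is then at most
$$\mathbb E_\pi\sum_{u_1,\dots,u_j}c_{u_1}\cdots c_{u_j}\,N\big((G_1,\dots,G_k),(\Delta_{u_1-1},\dots,\Delta_{u_j-1},\infty,\dots,\infty)\big)^2.$$
The claim follows from (5) and the identity
$$\sum_{u=0}^Tc_u\min\{\ell,\Delta_{u-1}\}^2=\int_0^\ell2v\sum_uc_u\mathbf 1\{v\le\Delta_{u-1}\}\,dv=\Lambda(\ell).\tag{8}$$
∎

**Proof of Theorem 1.** Take the boxes $(-\infty,a)\times(b,\infty)$ and $(b,\infty)\times(-\infty,a)$, each with Lebesgue measure on $\{a<b\}$. For closed intervals $I,I'$, the boxes containing $I\times I'$ have measure $\frac12\operatorname{dist}(I,I')^2$. So these boxes represent $h(x)=\frac12(x_1-x_2)^2$, and (2) shows that the corresponding $U$ equals (3).

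If $x_1<x_2$, the boxes counted by $N(x,\delta)$ satisfy $x_1<a<b<x_2$, $a-x_1\le\delta_1$, and $x_2-b\le\delta_2$. The case $x_2<x_1$ is symmetric. Hence the representation is $(1,2)$-regular.

Lemma 1 gives nonnegativity, unbiasedness, $\zeta_1\le\Lambda\,\mathbb E_\pi\ell^2=2\sigma^2\Lambda$, and $\zeta_2\le\Lambda^2$. The first inequality in (6) finishes the proof. ∎

## C: Proofs for the On-Policy Threshold

Let $e_m$ denote the $m$th elementary symmetric polynomial. For $k\ge r+1$, define
$$F_k(x)=\sum_{i=1}^ke_r(x_i-x_j:j\ne i),\qquad h_k=\frac{F_k}{k\binom{k-1}r}.$$
For independent identically distributed variables, $\mathbb E\prod_{j=1}^r(X_0-X_j)=\mu_r$, so $h_k$ is unbiased for $\mu_r$. It is symmetric, invariant under translation and reflection, and homogeneous of degree $r$.

**Lemma 2.** *Let $m\ge2$ be even, let $y_1,\dots,y_{2m-1}\in[0,1]$, and let $f(t)=e_m(t-y_1,\dots,t-y_{2m-1})$. Then $f(t)\le f(0)+f(1)$ on $[0,1]$, with strict inequality on $(0,1)$.*

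**Proof.** Both sides are affine in each $y_j$, so we may assume that every $y_j$ is $0$ or $1$. By reflection, assume that there are $m+s$ zeros and $b=m-1-s$ ones, with $s\ge0$. Then $f(0)=0$, $f(1)>0$, and
$$f(t)=\sum_{j=0}^b\binom{m+s}{m-j}\binom bj(t-1)^jt^{m-j}.$$

Let $J_l^{p,q}$ be the Jacobi polynomial of degree $l$ with parameters $p,q\geq0$, normalized to equal $1$ at $1$. We use three standard facts (DLMF §§18.5, 18.9, 18.10):

1. $J_l^{p,q}(2t-1)$ is proportional to $\sum_j\binom{l+p}{l-j}\binom{l+q}j(t-1)^jt^{l-j}$.
2. $tJ_l^{p,q+1}(2t-1)$ is a convex combination, with positive weights, of $J_l^{p,q}(2t-1)$ and $J_{l+1}^{p,q}(2t-1)$.
3. $J_l^{s,s}(\cos\theta)=\mathbb E(\cos\theta+\mathrm iZ\sin\theta)^l$, where $Z$ has density proportional to $(1-z^2)^{s-1/2}$ on $(-1,1)$.

Take $(l,p,q)=(b,s,s+1)$ in fact 1. Its coefficients and those of $f$ are both proportional to $1/(j!(b-j)!(s+j)!(m-j)!)$. Hence
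$$f(t)=f(1)\,t^{s+1}J_b^{s,s+1}(2t-1).$$
By fact 3, $|J_l^{s,s}|\le1$ on $[-1,1]$, strictly in the interior when $l\ge1$. Fact 2 now gives $|f(t)|\le f(1)$, strictly on $(0,1)$. ∎

**Lemma 3.** *Let $r\ge4$, $k=k_r$, and $F=F_k$.*

*(a) $F\ge0$. Its nonconstant zeros are exactly the vectors taking two values, with multiplicities $(3,2)$ if $r=4$ and $(r-1,r-1)$ if $r\ge6$.*

*(b) For each such zero $x^*$, we can write $F=\sum(x_i-x_j)^2q_{ij}(x)$. The sum is over $i<j$ with $x_i^*=x_j^*$, and the $q_{ij}$ are polynomials with $q_{ij}(x^*)>0$.*

**Proof of (a).** For $r=4$ we recall the Olympiad argument. Order $x_1\ge\dots\ge x_5$. The first two terms of $F$ sum to
$$(x_1-x_2)\Big[\prod_{j\ge3}(x_1-x_j)-\prod_{j\ge3}(x_2-x_j)\Big],$$
which is positive if $x_1>x_2$ and zero otherwise. The last two terms behave symmetrically. The middle term is nonnegative, and it vanishes exactly when $x_3\in\{x_2,x_4\}$. This proves the claim.

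Now let $r\ge6$ and $k=2r-2$. Suppose that $x$ is nonconstant, with $x_1$ a largest coordinate and $x_k$ a smallest one. We claim that
$$\partial_1F(x)-\partial_kF(x)\ge0,\tag{9}$$
with strict inequality if some coordinate lies strictly between them. By invariance, take $x_1=1$ and $x_k=0$. For every index $p$,
$$\partial_pF=\sum_{i\ne p}\big[e_{r-1}(x_p-x_j:j\ne p,i)-e_{r-1}(x_i-x_j:j\ne p,i)\big].$$
The terms $(p,i)=(1,k)$ and $(k,1)$ contribute $2(Q(1)-Q(0))$ to (9), where $Q(t)=e_{r-1}(t-x_j:j\ne1,k)$. Since $r-1$ is odd, $Q(1)\ge0\ge Q(0)$.

Fix $i\ne1,k$, and put $f_l(t)=e_l(t-x_j:j\ne1,k,i)$. Then
$$e_{r-1}(t-x_j:j\ne1,i)=f_{r-1}(t)+tf_{r-2}(t),$$
$$e_{r-1}(t-x_j:j\ne k,i)=f_{r-1}(t)+(t-1)f_{r-2}(t).$$
So the index $i$ contributes
$$\big[f_{r-1}(1)-f_{r-1}(0)\big]+\big[f_{r-2}(1)+f_{r-2}(0)-f_{r-2}(x_i)\big].$$
The first bracket is nonnegative, as for $Q$. The second involves $k-3=2(r-2)-1$ points, so Lemma 2 makes it nonnegative, and positive if $0<x_i<1$. This proves (9).

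Suppose that $b$ coordinates equal the maximum and $a$ equal the minimum. Lower each maximum at speed $1/b$ and raise each minimum at speed $1/a$, until two distinct values meet. By symmetry and (9), $F$ does not increase. After finitely many such stages, the vector is constant and $F=0$. Thus $F\ge0$, with strict inequality if $x$ has at least three distinct values.

Finally, a vector of $a\geq1$ zeros and $b\geq1$ ones has $F=a\binom br+b\binom ar$. This vanishes exactly when $a=b=r-1$.

**Proof of (b).** Group the coordinates into two clusters according to their values in $x^*$. For a cluster $S$, let $z_i$ be $x_i$ minus the cluster mean, and let $P_l=\sum_{i\in S}z_i^l$.

Since $F$ is symmetric within clusters, it is a polynomial in the two cluster means and the two families $(P_l)_{2\le l\le|S|}$. By (a), it vanishes when all the $P_l$ vanish, whatever the means. Hence it is a combination of the $P_l$ with polynomial coefficients. Moreover,
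$$|S|\,P_l=\sum_{i<j\text{ in }S}(z_i-z_j)(z_i^{l-1}-z_j^{l-1}).$$
Each summand is $(x_i-x_j)^2$ times a polynomial that equals $1$ for $l=2$ and vanishes at $x^*$ for $l\ge3$. This gives the stated form, with $q_{ij}(x^*)$ constant within each cluster.

That constant is positive if moving one coordinate of the cluster by $\eta$ produces a positive coefficient of $\eta^2$ in $F$. By invariance, assume that $x^*$ takes the values $0$ and $1$. For $r=4$, both clusters are covered by
$$F(0,0,\eta,1,1)=\eta^2(1-\eta)^2,\qquad F(0,0,0,1-\eta,1)=\eta\big(1-(1-\eta)^3\big).$$
For $r\ge6$, move one of the ones to $1-\eta$. Each zero contributes $0$ to $F$, and each of the $r-2$ remaining ones contributes $\eta$. The moved point contributes
$$-(r-2)\eta(1-\eta)^{r-1}+(r-1)\tbinom{r-2}2\eta^2+O(\eta^3).$$
The total is $(r-1)\binom{r-1}2\eta^2+O(\eta^3)$. Reflection handles the other cluster. ∎

**Lemma 4.** *There are a finite set $\Xi\subset[0,1]$ and a constant $\kappa>0$, depending only on $r$, with the following property. For every homogeneous polynomial $q$ of degree $k_r-1$ in $(p_\xi)_{\xi\in\Xi}$ with nonnegative coefficients, some distribution $p$ on $\Xi$ satisfies $|\mu_r(p)-q(p)|\ge\kappa$.*

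**Proof.** These polynomials form a finitely generated cone, which is closed in the supremum norm on the simplex. It suffices to show that $\mu_r$ lies outside it. A homogeneous polynomial of a given degree is determined by its values on the simplex, so one negative coefficient is enough.

For $r=2$, take $\Xi=\{0,1\}$. Then $\mu_2=p_0p_1$ is not linear.

For $r=4$, the same set gives $\mu_4=p_0^3p_1-p_0^2p_1^2+p_0p_1^3$.

For $r\ge6$, evaluate $F_{2r-3}$ at $r-2$ zeros, $r-2$ ones, and one point $t$. Each zero or one has at most $r-1$ nonzero differences, so only $t$ contributes. The value is
$$\frac1{(r-4)!}\frac{d^{r-4}}{dt^{r-4}}\big[t^{r-2}(t-1)^{r-2}\big].$$
This nonzero polynomial integrates to zero on $[0,1]$, because the $(r-5)$th derivative of the bracket vanishes at both endpoints. It is therefore negative at some $t\in(0,1)$. Take $\Xi=\{0,t,1\}$. In $\mu_r(p)=\mathbb E_ph_{2r-3}$, the coefficient of $p_0^{r-2}p_tp_1^{r-2}$ is negative. ∎

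**Proof of Theorem 2.** For $n\ge k_r$, use $\frac12(x_1-x_2)^2$ if $r=2$. Otherwise use $h_{k_r}$, which is nonnegative by Lemma 3.

For $n<k_r$, the mean of a nonnegative estimator under a distribution $p$ on $\Xi$ is a homogeneous polynomial of degree $n$ with nonnegative coefficients. Multiplying it by $(\sum_\xi p_\xi)^{k_r-1-n}$ and applying Lemma 4 shows that it cannot equal $\mu_r$. ∎

## D: Proofs of the Upper Bounds in Theorem 3

**Lemma 5.** *For $r\ge4$ and $k=k_r$, the kernel $h=h_k$ has a $(K,r)$-regular box representation, with $K$ depending only on $r$.*

**Proof.** Call a function on $\mathbb R^k$ *tame* if it has a box representation with
$$N(x,\delta)\le A(x)\prod_i\min\{1,\delta_i\}$$
for some locally bounded $A$. Whenever a coordinate is not mentioned below, its interval is $\mathbb R$.

*Step 1: sums and products of tame functions are tame.* For sums, take the union of the two families. For products, intersect the boxes and use the product measure. The distance to the complement of an intersection is the smaller of the two distances, so
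$$N(x,\delta)\le\sum_{S\subseteq\{1,\dots,k\}}N_1(x,\delta^S)\,N_2(x,\delta^{S^c}).$$
Here $\delta^S$ equals $\delta$ on $S$ and $\infty$ elsewhere.

*Step 2: basic examples.* Nonnegative constants are tame. So is $(x_i-x_j)^2$, by the proof of Theorem 1.

Let $f\ge0$ be a Lipschitz function whose superlevel sets are intervals. Represent $f(x_i)$ by $B_i=\{f>u\}$, with Lebesgue measure on $u>0$. The values of $u$ counted by $N$ have measure at most $\min\{f(x_i),\operatorname{Lip}(f)\delta_i\}$, so $f(x_i)$ is tame. A *bump* is a product $\prod_if_i(x_i)$ of such functions with compact supports. Bumps are tame by Step 1.

*Step 3: if $g$ is smooth near $x^*$ and $g(x^*)>0$, then $g$ agrees near $x^*$ with a tame function.* For nonempty $S\subseteq\{1,\dots,k\}$, let $\partial_Sg$ be the derivative taken once in each coordinate of $S$. Let $D$ bound all $|\partial_Sg|$ near $x^*$. Take a small cube $Q$ of side $\eta$, centered at $x^*$, with lower corner $c$. The fundamental theorem of calculus in each coordinate gives, for $x\in Q$,
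$$g(x)=g(c)+\sum_{S\ne\emptyset}\int_{Q_S}\partial_Sg(a_S,c_{S^c})\prod_{i\in S}\mathbf 1\{x_i>a_i\}\,da_S.$$
For almost every $a_S$, exactly one of the $2^{|S|}$ open orthants with corner $a_S$ contains $x_S$. Add $D$ times the sum of their indicators to each integrand, and subtract $D\eta^{|S|}$ from the constant term.

Every orthant now has a density in $[0,2D]$. The constant term $g(c)-D\sum_{S\neq\emptyset}\eta^{|S|}$ is positive for small $\eta$. Each family of orthants contributes at most $2D\prod_{i\in S}\min\{\eta,\delta_i\}$ to $N$, and contributes nothing unless $\delta_i=\infty$ outside $S$. The resulting function is tame.

*Step 4: a scale-invariant partition of unity.* The set $\{x:\min_ix_i=0,\ \max_ix_i=1\}$ is compact and misses the diagonal. Choose a finite sum $\psi$ of smooth bumps that is positive on this set and whose support $\Omega$ also misses the diagonal. Define
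$$\Psi(x)=\int_0^\infty\!\!\int_{\mathbb R}\psi\Big(\frac{x-a\mathbf 1}\lambda\Big)\frac{da\,d\lambda}{\lambda^2}.$$
By compactness, there is $D_1>1$ such that $(x-a\mathbf 1)/\lambda\in\Omega$ implies
$$\ell(x)/D_1\le\lambda\le D_1\ell(x),\qquad|a-x_1|\le D_1\lambda.\tag{10}$$
Off the diagonal, this region has measure $4D_1\log D_1$ under $da\,d\lambda/\lambda^2$, and $\Psi$ is smooth and positive. A change of variables shows that $\Psi$ is invariant under the maps $x\mapsto(x-a\mathbf 1)/\lambda$.

Near every point of $\Omega$, the function $h/\Psi$ agrees with a tame function. Where $h>0$, this is Step 3. At a zero of $h$, use Lemma 3(b), apply Step 3 to each $q_{ij}/\Psi$, and then apply Steps 1 and 2.

The product tent functions of a regular grid are bumps that sum to one. By compactness, for a sufficiently fine grid, each of the finitely many tents meeting $\Omega$ is supported in one of the neighborhoods just found. Multiply each such tent by $\psi$ and by the corresponding tame function, and add the results. This shows that $g=\psi h/\Psi$, extended by zero outside $\Omega$, is tame. Since $N_g(y,\delta)\le g(y)$, there is a constant $A$ with
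$$N_g(y,\delta)\le A\,\mathbf 1\{y\in\Omega\}\prod_i\min\{1,\delta_i\}.$$

*Step 5: assembling the scales.* By the homogeneity and translation invariance of $h$,
$$h(x)=\int_0^\infty\!\!\int_{\mathbb R}\lambda^r\,g\Big(\frac{x-a\mathbf 1}\lambda\Big)\frac{da\,d\lambda}{\lambda^2}.$$
Map the boxes of $g$ by $y\mapsto a\mathbf 1+\lambda y$, and mix them with weight $\lambda^{r-2}\,da\,d\lambda$. This represents $h$. By (10),
$$N(x,\delta)=\iint\lambda^rN_g\Big(\frac{x-a\mathbf 1}\lambda,\frac\delta\lambda\Big)\frac{da\,d\lambda}{\lambda^2}\le(4D_1\log D_1)\,A\,D_1^{r+k}\,\ell(x)^r\prod_i\min\Big\{1,\frac{\delta_i}{\ell(x)}\Big\}.$$
This is (5). ∎

**Upper bound on $V_r^+$.** Theorem 1 covers $r=2$. For $r\ge4$, put $k=k_r>r$ and $\Gamma=\max_t\Delta_{t-1}^{2r}C^{kt}$. Lemmas 1 and 5 give a nonnegative unbiased estimator $U$.

For $v\in(\Delta_t,\Delta_{t-1}]$, we have $M(v)=C^t\le\Gamma^{1/k}v^{-2r/k}$. Since $r<k$, integration gives
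$$\Lambda(\ell)\le\frac{k}{k-r}\,\Gamma^{1/k}\ell^{2-2r/k}.$$
For $0<\ell\le1$, let $y=\Lambda(\ell)/(n\ell^2)$. For $1\le j\le k$,
$$\ell^{2r}y^j\le\ell^{2r}y+\ell^{2r}y^k\le\frac\Lambda n+\Big(\frac k{k-r}\Big)^k\frac\Gamma{n^k}.$$
By Lemma 1, $\zeta_j/n^j$ is at most $K^2$ times the right side. Inequality (6) completes the proof. ∎

**Upper bound on $V_r$.** Let $m_i=\mathbb E_\pi G^i$. The expansion
$$\mu_r=\sum_{i=0}^r\binom rim_i(-m_1)^{r-i}\tag{11}$$
is a linear combination of products of at most $r$ of the moments $m_1,\dots,m_r$. By (2), the variable
$$Y_i=\int_0^1ia^{i-1}W((a,\infty))\,da=\sum_{t=1}^T\rho_t(L_t^i-L_{t-1}^i)$$
is unbiased for $m_i$. For $i=1$ and $i=2$, these are per-decision IS and CDIS.

We have $0\le Y_i\le iY_1$. Also, (7) and (8) give
$$\mathbb E_\beta Y_1^2\le\sum_uc_u\min\{1,\Delta_{u-1}\}^2=\Lambda.$$
Estimate the factors of each product in (11) on distinct trajectories. The resulting function of $r$ trajectories is unbiased. Since $m_i\le1\le\Lambda$, it has $\zeta_j=O_r(\Lambda^j)$. By (6), its average has variance $O_r(\Lambda/n+(\Lambda/n)^r)$. ∎

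## E: Proofs of the Lower Bounds in Theorem 3

**Lower bound on $V_r$.** We first divide time into blocks. For $j\ge0$, consider the steps $t$ with $2^{-j-1}<\Delta_{t-1}\le2^{-j}$. If there are any, let $t_j$ be the last. These steps contribute at most $4^{-j}C^{t_j}$ to $\Lambda$.

Keep the indices $j$ of one parity, chosen so that $\sum_j4^{-j}C^{t_j}\ge\Lambda/2$. Block $j$ starts at $t_j$ and ends just before the next kept block, or at $T$ if there is none. Its total weight $b_j$, the sum of $w_t$ over its steps, is at least $2^{-j-1}-2^{-j-2}=2^{-j-2}$. Hence
$$Q:=\sum_jb_j^2C^{t_j}\ge\Lambda/32.$$

Consider the following stop/go instance. The initial state displays a fair bit $z$, and "go" at step $t_j$ generates an independent fair sign $\epsilon_j$. If $z=0$, the rewards for "go" are $(1+\epsilon_j)/8$ in block $j$ and zero before the first block. If $z=1$, they are one minus these values. Under $\pi$, the return is symmetric about $1/2$, and it lies in $[0,1/4]$ when $z=0$.

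For small $|\theta|$, multiply the joint law of $(z,\epsilon)$ by $1+\theta s$, where
$$s=\mathbf 1\{z=0\}\sum_jb_jC^{t_j}\epsilon_j.$$
This defines another stop/go instance. All expectations below are taken at $\theta=0$. A logged trajectory has likelihood ratio $1+\theta\tilde s$, where $\tilde s$ keeps only the terms of $s$ whose signs were logged. We have $\mathbb E\tilde s=0$ and $\mathbb E\tilde s^2=Q/2$.

Write $\mu_r(\theta)=\sum_{l=0}^ra_l\theta^l$. Each raw moment is affine in $\theta$, and $m_1(\theta)=1/2+\theta Q/16$. Only the terms $i=0,1$ of (11) contribute to $\theta^r$, so
$$|a_r|=(r-1)(Q/16)^r.$$
The $(r-1)$th central moment vanishes at $\theta=0$ by symmetry, so $a_1=\mathbb E_\pi[s(G-1/2)^r]$. When $z=0$, changing $\epsilon_j$ from $-1$ to $1$ raises $G$ by $b_j/4$. On $[0,1/4]$, the derivative of $(g-1/2)^r$ is at most $-r4^{1-r}$. Therefore
$$|a_1|\ge r4^{1-r}Q/16.$$

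The likelihood ratio of the dataset is $\sum_l\theta^lE_l$, where $E_l=e_l(\tilde s_1,\dots,\tilde s_n)$. The $E_l$ are orthogonal, with $\mathbb EE_l^2=\binom nl(Q/2)^l$. Comparing coefficients of $\theta$ shows that any unbiased $\hat\mu$ has $\mathbb E[\hat\mu E_l]=a_l$. Bessel's inequality gives
$$\mathbb V[\hat\mu]\ge\frac{a_1^2}{nQ/2}+\frac{a_r^2}{\binom nr(Q/2)^r}=\Omega_r\Big(\frac\Lambda n+\Big(\frac\Lambda n\Big)^r\Big).$$
∎

**Lower bound on $V_r^+$.** Since $V_r^+\ge V_r$, only the last term of Theorem 3 remains. Fix $t$, and write $k=k_r$, $\Delta=\Delta_{t-1}$, and $y=C^t/n$. Take $\Xi$ and $\kappa$ from Lemma 4.

For each distribution $p$ on $\Xi$, consider the stop/go instance with zero rewards before step $t$. "Go" at step $t$ generates $\xi\sim p$, and "go" pays $\xi$ from that step onward. Under $\pi$ the return is $\Delta\xi$, so the target is $\Delta^r\mu_r(p)$.

Let $\mathcal E$ be the event that at least $k$ trajectories log their value of $\xi$. For every $p$,
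$$\Pr(\mathcal E)\le\binom nkC^{-tk}\le y^{-k}.$$
The probability of each dataset outside $\mathcal E$ is a nonnegative constant times a monomial in $p$ of degree at most $k-1$. Let $\hat\mu$ be nonnegative and unbiased. After multiplying monomials by powers of $\sum_\xi p_\xi=1$, the function
$$q(p)=\Delta^{-r}\,\mathbb E_p[\hat\mu\,\mathbf 1_{\mathcal E^c}]$$
has the form required by Lemma 4. Hence some $p$ satisfies
$$\mathbb E_p[\hat\mu\,\mathbf 1_{\mathcal E}]=\Delta^r|\mu_r(p)-q(p)|\ge\kappa\Delta^r.$$
Cauchy–Schwarz and $\mu_r(p)\le1$ give
$$\mathbb V_p[\hat\mu]\ge\Delta^{2r}(\kappa^2y^k-1).$$

If $\kappa^2y^k\ge2$, this is at least $\frac12\kappa^2\Delta^{2r}y^k$. Otherwise $y=O_r(1)$, and (4) gives
$$\Delta^{2r}y^k=O_r(\Delta^2y)=O_r(\Lambda/n),$$
which the lower bound on $V_r$ already covers. In both cases $V_r^+=\Omega_r(\Delta^{2r}y^k)$. Maximizing over $t$ completes the proof. ∎
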